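# Exact Conversion Rate between Regular Families of Quantum Channels of Any Kraus Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Holevo bound and the asymptotic conversion of asymmetric mixed states are both governed by one family of quantum Fisher informations (QFIs). We solve the corresponding conversion problem for regular families of channels. Given $n$ adaptive calls to an unknown channel $\mathcal N_\theta$, the task is to implement $rn$ parallel copies of another channel $\mathcal N'_\theta$, with a diamond-norm error that vanishes uniformly on a relatively compact open set of parameters. We prove a single-letter formula for the optimal rate $r$. It holds for smooth finite-dimensional families with an identifiable source, under constant-rank conditions. The ranks themselves are arbitrary, so the formula covers states, unitary gates, and noisy channels with or without Heisenberg scaling. When the environment of the target sees enough of its input, the formula becomes a comparison of a channel version of the QFI family. In general there is a further requirement: the discarded information must be the same for all inputs that this environment cannot distinguish. This can force the rate to zero even when every QFI inequality holds.

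---

A quantum sensor is a channel that depends on unknown parameters. Precision bounds compare two sensors on one estimation task. A stronger comparison asks whether one can imitate the other without knowledge of the parameters, and how many uses the imitation costs. The same question underlies the inversion, programming, and purification of unknown gates.

For states, much of the answer is known. Yamaguchi and Tajima [1] showed that the feasible region of the Holevo bound [2] is cut out by the $\beta$-logarithmic-derivative ($\beta$-LD) QFIs of Yamagata [3]. They also showed that this family determines the conversion rate between mixed-state orbits of a compact Lie group [4]. Kazi and Marvian found optimal conversion rates for unknown mixed qubits [5].

Channels add two difficulties. Their inputs can be entangled and chosen adaptively, and some parameters can be resolved at the Heisenberg scale $1/n$ while others remain at the scale $1/\sqrt n$. Optimization over Stinespring dilations [6,7] gives the exact asymptotic precision for one parameter [8], and several multiparameter bounds are available [9,10]. Matsumoto proposed comparing channel families by simulation [11]. Other work treats particular conversions, including unitary inversion [12,13], the purification of a noisy unitary [14], and channel distillation under a symmetry [15]. These results do not give a rate formula for a general pair of channel families, nor do they decide whether QFIs suffice to express one.

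This Letter gives such a formula for all pairs that satisfy the regularity conditions stated below. The QFI family determines the rate for a large class of targets, which includes states, dephasing, and amplitude damping. It fails to do so in general, and the formula identifies what is missing.

Both halves of the proof work with dilations. The converse differentiates the isometry that relates the environment of a converter to that of the ideal target. The direct part uses the random dilation superchannel [16] and treats the unknown environment basis as a nuisance parameter, as Zhou did for state estimation [17]. It then builds the converter by matching Gram operators, an idea familiar from the quantum adversary method [18].

***Channel conversion.***— Let $\mathcal P$ be a smooth $m$-dimensional manifold, and let $\Theta\subset\mathcal P$ be nonempty and open with compact closure. The source $\mathcal N_\theta:A\to B$ and the target $\mathcal N'_\theta:A'\to B'$ are finite-dimensional channels that depend smoothly on $\theta\in\mathcal P$. Primed symbols refer to the target.

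A *converter* $\Lambda_n$ is a $\theta$-independent circuit that calls the source $n$ times in sequence, with arbitrary ancillas and operations between the calls. A rate $r$ is *achievable* if there are converters such that, with $N=\lfloor rn\rfloor$,
$$
\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\big\|\Lambda_n[\mathcal N_\theta]-(\mathcal N'_\theta)^{\otimes N}\big\|_\diamond=0 .
$$
Let $R$ be the supremum of the achievable rates.

***Local data of a channel family.***— Assume that both Kraus ranks are constant. Near any point we can then choose coordinates and a smooth minimal Stinespring isometry $V_\theta:A\to B\otimes E$. Every other dilation on $E$ has the form $UV_\theta$, with $U$ unitary on $E$. The *Kraus span* consists of the operators $V_\theta^\dagger gV_\theta$, with $g$ acting on $E$. The complementary channel is $\mathcal C(\sigma)=\operatorname{Tr}_B V_\theta\sigma V_\theta^\dagger$.

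Fix $\theta$ and write $V=V_\theta$. Let $\mathsf T$ be the real space of pairs $v=(c,h)$, where $c=c(v)\in\mathbb R^m$ and $h$ is Hermitian on $E$. Define
$$
W(v)=\sum_jc_j\,\partial_jV+\mathrm ihV,\qquad H(v)=-\mathrm iV^\dagger W(v),\qquad \mathsf D=\ker H .
$$
The operator $H(v)$ is a Hamiltonian on the input. The directions $c(\mathsf D)$ are those in which Heisenberg scaling is impossible [7,8]. For $u,w\in\mathsf D$, put
$$
\Gamma(u,w)=W(u)^\dagger W(w).
$$
We extend $\Gamma$ sesquilinearly to the complexification $\mathsf D_{\mathbb C}$, whose conjugation is $\overline{(c,h)}=(\bar c,h^\dagger)$.

We call the pair of families *regular* if the following hold on $\mathcal P$:

1. Both Kraus ranks are constant.
2. The map $\theta\mapsto\mathcal N_\theta$ and its derivative are injective.
3. The rank of the linear map $H$ and the dimension of the target's Kraus span are constant.

Condition 3 is automatic for families of states. The rank conditions hold on group orbits, and for arbitrary smooth families they hold locally on an open dense set.

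***The $\beta$-LD QFI of a channel.***— For an input state $\sigma$, a number $\beta\in(-1,1)$, and $c\in\mathbb C^m$, define
$$
\mathcal F^\beta_\sigma(c)=\min_{u\in\mathsf D_{\mathbb C},\ c(u)=c}\left[\frac{2\operatorname{Tr}\sigma\Gamma(u,u)}{1-\beta}+\frac{2\operatorname{Tr}\sigma\Gamma(\bar u,\bar u)}{1+\beta}\right],\tag{1}
$$
with value $+\infty$ if there is no such $u$. Note that $\mathcal F^{-\beta}_\sigma(c)=\mathcal F^\beta_\sigma(\bar c)$. For a family of states, Eq. (1) is the quadratic form of the $\beta$-LD QFI matrix of Refs. [1,3], as shown in the Supplemental Material. For one parameter and $\beta=0$, its maximum over $\sigma$ is the asymptotic QFI per channel use [8].

***Main result.***— A *fiber* of the target is a maximal set $\mathcal T$ of faithful input states $\tau$ with the same environment state $\mathcal C'(\tau)$.

We call $r>0$ *admissible at $\theta$* if every fiber $\mathcal T$ admits

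- a real-linear map $Y:\mathsf D\to\mathsf D'$ with $c(Yu)=c(u)$,
- a real linear functional $\ell$ on $\mathsf T$, and
- a positive semidefinite form $G$ on $\mathsf D_{\mathbb C}$,

such that for each $\tau\in\mathcal T$ some input state $\sigma$ of the source satisfies
$$
\operatorname{Tr}\sigma H(v)=r\operatorname{Tr}\tau H'(c(v),0)+\ell(v)\qquad(v\in\mathsf T),\tag{2}
$$
$$
\operatorname{Tr}\sigma\Gamma(u,w)=r\operatorname{Tr}\tau\Gamma'(Yu,Yw)+G(u,w)\qquad(u,w\in\mathsf D).\tag{3}
$$
The state $\sigma$ may depend on $\tau$, whereas $Y$, $\ell$, and $G$ must be common to the fiber. The last two describe what the converter discards. Let $R_\theta$ be the supremum of the admissible rates, or zero if there are none.

**Theorem 1.** *For every regular pair of channel families,*
$$
R=\inf_{\theta\in\Theta}R_\theta .
$$
*Every smaller rate is achieved with two rounds of parallel calls.*

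We say that the target is *monitored* at $\theta$ if its Kraus span contains all the operators $H'(v)$ and $\Gamma'(u,w)$. This holds in particular when the Kraus span is the full matrix algebra.

**Theorem 2.** *If the target is monitored at $\theta$, then*
$$
R_\theta=\inf_{\tau>0}\ \sup_\sigma\ \sup\big\{r\ge0:\ \mathcal F^\beta_\sigma\ge r\,\mathcal F'^{\,\beta}_\tau\ \text{ for all }\beta\in[0,1)\big\}.\tag{4}
$$
*For any target, the right-hand side is an upper bound on $R_\theta$.*

Theorem 1 is proved after the examples, and Theorem 2 in the Supplemental Material. We first discuss their scope.

First, they contain the state theory for regular models. States are always monitored, so Eq. (4) extends the conversion formula of Ref. [4] from group orbits to all regular pairs of state models. If the source is a state and the target is a classical model with Fisher matrix $\Sigma^{-1}$, then $R_\theta\ge1$ exactly when $\Sigma\ge(\mathcal F^\beta)^{-1}$ for all $\beta$. By Ref. [1], this is the feasible region of the Holevo bound.

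Second, Theorem 1 gives the rate at which unknown gates can be distilled. Let the target be unitary, with injective derivative. Put $H_j=H(e_j,0)$ and
$$
\mathcal W'=\{(\operatorname{Tr}\tau H'_j)_j:\tau\text{ a state}\},\qquad \mathcal W_\zeta=\{(\operatorname{Tr}\sigma H_j)_j:\mathcal C(\sigma)=\zeta\}.
$$
There is only one fiber, and Eq. (2) says that a translate of $r\mathcal W'$ lies in a single set $\mathcal W_\zeta$. Since $\mathcal W'$ has nonempty interior, this forces $c(\mathsf D)=0$. The form $\Gamma$ then takes values in the Kraus span, so Eq. (3) holds with $Y=0$. Hence $R_\theta$ is the largest scale at which $\mathcal W'$ fits into some $\mathcal W_\zeta$.

For example, let the source be an arbitrary unknown unitary $U$ in dimension $d\ge2$, so that $\mathcal W_\zeta$ is the state space. For the target $U^\top$, the set $\mathcal W'$ is again the state space, and $R=1$. For the target $U^\dagger$, it is the negative of the state space. The inclusion then requires a matrix of trace $1+r$ that dominates $r\tau$ for every state $\tau$, which gives $R=1/(d-1)$. Many parallel inversions therefore cost $d-1$ calls each, whereas one exact inversion costs $\Theta(d^2)$ calls [12,13].

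Third, the target copies are supplied in parallel. We make no claim about supplying them one at a time inside an adaptive protocol, or about parameter values at which the ranks jump.

***Explicit rates and a separation from the QFI family.***— Consider a qubit phase gate followed by noise. For dephasing with coherence factor $\lambda\in(0,1)$ and amplitude damping with transmissivity $t\in(0,1)$, the Supplemental Material gives
$$
\max_\sigma\mathcal F^\beta_\sigma(1)=\frac{\lambda^2}{1-\lambda^2}\qquad\text{and}\qquad\max_\sigma\mathcal F^\beta_\sigma(1)=\frac{4t}{(1-t)(1-\beta^2)},\tag{5}
$$
respectively. In each case one input is optimal for all $\beta$, and the channel is monitored.

Dephased gates of different strengths are therefore reversibly interconvertible, and so are damped gates. Damped gates can be converted into dephased ones at the ratio of the two values at $\beta=0$. The reverse rate is zero, because the second expression diverges as $\beta\to1$. Two sensors with the same asymptotic precision can thus be inequivalent.

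Next we show that even the whole QFI family can be insufficient. For $\theta$ in a short interval, take the isometries
$$
V_\theta|j\rangle=|j\rangle\otimes\big(\cos(\omega_j\theta)|0\rangle+\sin(\omega_j\theta)|1\rangle\big),\qquad j=0,1,
$$
with trivial environment, $0\le\omega_0\le\omega_1$, and $\omega_1>0$. Let the target have the same form, with $0\le\omega_0'<\omega_1'$.

Here $\mathsf D=\{(c,0)\}$ and $\Gamma=\operatorname{diag}(\omega_0^2,\omega_1^2)$ at $c=1$. There is one fiber, and Eq. (2) is trivial. Equation (3) asks for a number $G\ge0$ with
$$
r\,[\omega_0'^2,\omega_1'^2]+G\subset[\omega_0^2,\omega_1^2].
$$
Consequently,
$$
R=\min\left\{\frac{\omega_1^2}{\omega_1'^2},\ \frac{\omega_1^2-\omega_0^2}{\omega_1'^2-\omega_0'^2}\right\}.
$$
The QFI comparison (4) gives only the first term. If $\omega_0=\omega_1$, the rate is zero no matter how informative the source is.

The reason is that the target accepts superpositions of inputs that require different amounts of information. If the unused remainder depended on the input, discarding it would decohere those superpositions. The spread of the information is therefore a separate resource, much like entanglement spread in the quantum reverse Shannon theorem [19].

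***Proof of Theorem 1: converse.***— Suppose that $r>0$ is achievable. Fix $\theta\in\Theta$ and a fiber $\mathcal T$ with environment state $\eta$. Minimality of $V'$ gives $\eta>0$. For small $v=(c,h)$, put
$$
V_v=e^{\mathrm ih}V_{\theta+c}=V+W(v)+O(|v|^2),
$$
and define $V'_{v'}$ likewise.

Replace each operation of the converter by an isometry and each call by $V_v$, and collect all discarded systems in a register $\tilde E$. This gives an isometry $S_v:A'^N\to B'^N\otimes\tilde E$.

We use the continuity theorem of Ref. [20]. If two channels are $\varepsilon$-close in diamond norm, their dilations are $\sqrt\varepsilon$-close in operator norm, up to an isometry between suitably enlarged environments. Hence there are numbers $s=s_n\to0$, with $s^2\ge n^{-1/2}$, and isometries $Z_{v,v'}:E'^N\to\tilde E$ such that
$$
\big\|S_v-Z_{v,v'}(V'_{v'})^{\otimes N}\big\|\le s^2\tag{6}
$$
for all small $v,v'$ with $c(v)=c(v')$. These isometries do not depend on the input. Write $Z=Z_{0,0}$.

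For $\tau\in\mathcal T$, feed in $|\tau\rangle^{\otimes N}$, where $|\tau\rangle$ is a purification on $A'\otimes C$. Let $\Psi_v^t$ be the vector just before call $t$ and $\Psi_v$ the final vector. We omit the subscript when $v=0$. Let $\sigma_n$ be the reduced state of $\Psi^t$ on the input of call $t$, averaged over $t$. Finally, set $\phi=V'|\tau\rangle$ and $\Phi=\phi^{\otimes N}$.

*Step 1: the scale $1/n$.* Fix $v\in\mathsf T$. Since $\|V_{sv/n}-V\|=O(s/n)$, we have $\|\Psi^t_{sv/n}-\Psi^t\|=O(s)$. Telescoping the overlap gives
$$
\langle\Psi|\Psi_{sv/n}\rangle-1=\sum_t\langle\Psi^t|(V^\dagger V_{sv/n}-I)|\Psi^t_{sv/n}\rangle=\mathrm is\operatorname{Tr}\sigma_nH(v)+O(s^2).
$$
Put $v'=(c(v),0)$ and $b=r\operatorname{Tr}\tau H'(v')$. The overlap of $\Phi$ with $(V'_{sv'/n}|\tau\rangle)^{\otimes N}$ is $e^{\mathrm isb}+O(1/n)$, so the latter vector equals $e^{\mathrm isb}\Phi+O(s^2)$. Equation (6) now yields
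$$
\operatorname{Tr}\sigma_nH(v)-b=s^{-1}\operatorname{Im}\operatorname{Tr}\big[\eta^{\otimes N}Z^\dagger Z_{sv/n,\,sv'/n}\big]+O(s).\tag{7}
$$
The first term on the right is bounded and independent of $\tau\in\mathcal T$.

*Step 2: the scale $1/\sqrt n$.* Let $u_j$ be a basis of $\mathsf D$, and let $U_{>t}$ be the evolution after call $t$ at $v=0$. We have the exact identity
$$
\Psi_v-\Psi=\sum_tU_{>t}(V_v-V)\Psi_v^t .
$$
Because $V^\dagger W(u_j)=0$, vectors of the form $U_{>t}W(u_j)\chi$ with different $t$ are orthogonal. They are also orthogonal to the range of $S_0$.

Take $v=su_j/\sqrt n$. Applied at intermediate times, the identity first gives $\|\Psi_v^t-\Psi^t\|=O(s)$. Using this bound in the identity gives
$$
\Psi_{su_j/\sqrt n}=\Psi+s\dot\Psi_j+O(s^2),\qquad\dot\Psi_j=\frac1{\sqrt n}\sum_tU_{>t}W(u_j)\Psi^t,\tag{8}
$$
where
$$
\langle\dot\Psi_i|\dot\Psi_j\rangle=\operatorname{Tr}\sigma_n\Gamma(u_i,u_j),\qquad S_0^\dagger\dot\Psi_j=0.\tag{9}
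$$

Choose $u'_j\in\mathsf T'$ with $c(u'_j)=c(u_j)$. For now, consider only those $\tau\in\mathcal T$ that satisfy
$$
\operatorname{Tr}\tau H'(u'_j)=0\quad\text{for all }j.\tag{10}
$$
For $\xi\perp\phi$, define
$$
\mathsf e(\xi)=\frac1{\sqrt n}\sum_{t=1}^N\phi^{\otimes(t-1)}\otimes\xi\otimes\phi^{\otimes(N-t)},
$$
so that $\langle\mathsf e(\xi)|\mathsf e(\tilde\xi)\rangle=(N/n)\langle\xi|\tilde\xi\rangle$. By Eq. (10), the vector $\xi_j=W'(u'_j)|\tau\rangle$ is orthogonal to $\phi$. The argument for Eq. (8) therefore shows that the ideal output at $su'_j/\sqrt n$ is $\Phi+s\,\mathsf e(\xi_j)+O(s^2)$.

Let $Z_j$ be the isometry in Eq. (6) for these two displacements, and put $\Delta_j=Z_j-Z$. Then
$$
\Delta_j\Phi=s\big(\dot\Psi_j-Z_j\mathsf e(\xi_j)\big)+O(s^2),
$$
and in particular $\|\Delta_j\Phi\|=O(s)$.

Since $\eta>0$, every $\xi\perp\phi$ equals $X\phi$ for an operator $X$ on $B'C$ with zero mean. The sum $\hat X=n^{-1/2}\sum_tX^{(t)}$ commutes with $\Delta_j$. It has bounded fourth moments, because its terms are independent and centered. Thus
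$$
\|\Delta_j\mathsf e(\xi)\|^2=\langle\Delta_j^\dagger\Delta_j\Phi|\hat X^\dagger\hat X\Phi\rangle=O(s).\tag{11}
$$
It follows that $\dot\Psi_j=Z\mathsf e(\xi_j)+s^{-1}\Delta_j\Phi+o(1)$.

*Step 3: reduction to one copy.* Put $T_j=s^{-1}Z^\dagger\Delta_j$, and define an operator $g_j$ on $E'$ by
$$
\mathrm ig_j=\frac{\sqrt n}{N}\sum_t\Big(\operatorname{Tr}_{\ne t}\big[\eta^{\otimes(N-1)}T_j\big]-\operatorname{Tr}\big[\eta^{\otimes N}T_j\big]I\Big),
$$
where $\operatorname{Tr}_{\ne t}$ traces out all sites except $t$. For $\xi\perp\phi$ we have
$$
\langle\mathsf e(\xi)|T_j\Phi\rangle=\langle\mathsf e(\xi)|\mathsf e(\mathrm ig_j\phi)\rangle .
$$
So $\mathsf e(\mathrm ig_j\phi)$ is the orthogonal projection of $T_j\Phi$ onto the range of $\mathsf e$. As $\eta>0$, the operators $g_j$ are bounded. Set
$$
\tilde W_j=W'(u'_j)+\mathrm ig_jV',\qquad O_j=s^{-1}\Delta_j-\frac{\mathrm i}{\sqrt n}Z\sum_tg_j^{(t)} .
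$$
Then
$$
\dot\Psi_j=Z\mathsf e(\tilde W_j|\tau\rangle)+O_j\Phi+o(1),\tag{12}
$$
and every $O_j\Phi$ is orthogonal to the range of $Z\mathsf e$. Equation (9) gives
$$
\operatorname{Tr}\sigma_n\Gamma(u_i,u_j)=r\operatorname{Tr}\tau\tilde W_i^\dagger\tilde W_j+\operatorname{Tr}\big[\eta^{\otimes N}O_i^\dagger O_j\big]+o(1).\tag{13}
$$
Both $g_j$ and $O_j$ depend on $\tau$ only through $\eta$.

Two properties of $g_j$ remain to be checked. Since $Z_j$ is an isometry, $T_j+T_j^\dagger=-s^{-1}\Delta_j^\dagger\Delta_j$. By Eq. (11), for $\xi\perp\phi$,
$$
\tfrac Nn\langle\xi|\mathrm i(g_j-g_j^\dagger)\phi\rangle=-s^{-1}\langle\Delta_j\mathsf e(\xi)|\Delta_j\Phi\rangle=O(\sqrt s).
$$
Together with $\operatorname{Tr}\eta g_j=0$, this shows that $g_j-g_j^\dagger\to0$.

Next, let $\chi\perp|\tau\rangle$ be a vector in $A'\otimes C$. By Eq. (6), the vector $Z\mathsf e(V'\chi)$ lies within $O(s^2)$ of the range of $S_0$. Equations (9) and (12) then give $\langle\chi|V'^\dagger\tilde W_j|\tau\rangle\to0$. For $\chi=|\tau\rangle$ this matrix element is zero. Since $\tau$ is faithful, $V'^\dagger\tilde W_j\to0$.

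Pass to a subsequence along which every $g_j$ converges. The two properties show that
$$
Yu_j=u'_j+(0,\lim g_j)\in\mathsf D' .
$$

*Step 4: the whole fiber.* For any single $\tau$, Eq. (10) can be arranged by adding a scalar to the $h$-component of $u'_j$. Steps 2 and 3 then show that $\mathsf D'$ contains a vector over each $c(u_j)$. Repeat those steps with these vectors as the $u'_j$. Equation (10) now holds for all $\tau\in\mathcal T$.

Choose a subsequence along which the $g_j$, the positive matrix $\operatorname{Tr}[\eta^{\otimes N}O_i^\dagger O_j]$, and the right-hand side of Eq. (7) on a basis of $\mathsf T$ all converge. The limits define $Y$, $G$, and $\ell$, independently of $\tau$. For each $\tau$, any limit point of $\sigma_n$ along this subsequence satisfies Eqs. (2) and (3). Hence $r$ is admissible at $\theta$.

***Proof of Theorem 1: achievability.***— We use three known results.

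**(A)** A channel-independent circuit turns $k$ parallel calls of any channel of Kraus rank at most $\dim E$ into $k$ parallel calls of $UV$. Here $V$ is a dilation, and $U$ is one Haar-random unitary on $E$, common to all the calls [16].

**(B)** From $k$ parallel calls of an unknown unitary $U$ on $\mathbb C^d$, one obtains an estimate with $\mathbb E[1-|\operatorname{Tr}\hat U^\dagger U|^2/d^2]=O(k^{-2})$, uniformly in $U$ [21].

**(C)** In fixed local dimension, the $j$-site marginal of a permutation-invariant state on $N$ sites is within $O(j/N)$ in trace norm of a mixture of states $\tau^{\otimes j}$ [22].

Let $\operatorname{sym}$ denote the average over permutations of $N$ sites. The norm of an operator is at most twice its numerical radius, so (C) implies, for $X$ acting on $j$ sites,
$$
\|\operatorname{sym}X\|\le2\sup_\tau|\operatorname{Tr}\tau^{\otimes j}X|+O(j\|X\|/N).\tag{14}
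$$

For isometries, define $\operatorname{dist}(V_1,V_2)=\|I-V_1^\dagger V_2\|$. For any third isometry $V$,
$$
V_1^\dagger V_2-I=(V_1^\dagger V-I)+(V^\dagger V_2-I)+(V_1-V)^\dagger(V_2-V).\tag{15}
$$
We also have
$$
\|V_1^{\otimes n}-V_2^{\otimes n}\|^2\le2n\operatorname{dist}(V_1,V_2).\tag{16}
$$
Equation (15) and the case $n=1$ of Eq. (16) show that $\sqrt{\operatorname{dist}}$ is a metric.

The following two lemmas are proved in the Supplemental Material. We work in finitely many charts covering $\overline\Theta$, and all constants are uniform in the base point.

**Lemma 1.** *For each $\varepsilon>0$ there is an $L_0$ with the following property. For all large $k$, one can use $k$ parallel calls of an unknown isometry $V$ to find an isometry $\hat V$ such that $\min_\varphi\operatorname{dist}(\hat V,e^{\mathrm i\varphi}V)\le L_0/k$ with probability at least $1-\varepsilon$.*

**Lemma 2.** *Let the pair be regular, with $c(\mathsf D)\subset c(\mathsf D')$ throughout $\Theta$. Fix $L$, let $\theta_0,\theta\in\Theta$, and put $V=V_{\theta_0}$. Suppose that a dilation $V_x$ of $\mathcal N_\theta$ satisfies $\operatorname{dist}(V,V_x)\le L/n$. Then $|\theta-\theta_0|=O(n^{-1/2})$, and there are bounded $u_x\in\mathsf D$ and $v_x\in\mathsf T$ such that*
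$$
V_x=V+\frac{W(u_x)}{\sqrt n}+O(n^{-1}),\qquad V^\dagger V_x=I+\frac{\mathrm iH(v_x)-\frac12\Gamma(u_x,u_x)}{n}+O(n^{-3/2}).\tag{17}
$$
*For every bounded $u'\in\mathsf D'$ with $c(u')=c(u_x)$, some dilation of $\mathcal N'_\theta$ satisfies the primed version of Eq. (17), with $u'$ and $(c(v_x),0)$ in place of $u_x$ and $v_x$.*

*Step 1: uniform solutions of Eqs. (2) and (3).* Let $r_0$ be admissible, let $0<\kappa<1$, and put $r=(1-\kappa)r_0$. Write $\pi$ for the maximally mixed state on $A'$.

Given any state $\tau_0$, take the data for $r_0$ on the fiber of $(1-\kappa)\tau_0+\kappa\pi$. Absorb the contributions of $\kappa\pi$ into $\ell$ and $G$. Equations (2) and (3) at rate $r$ are then solvable for every Hermitian $\tau\ge-\kappa\pi/2$ with $\mathcal C'(\tau)=\mathcal C'(\tau_0)$. In particular, every rate below an admissible rate is admissible.

Now fix $0<r<r_0<\inf_\Theta R_\theta$, and apply this construction at every point of $\Theta$. At $\tau=\tau_0$ it gives
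$$
\operatorname{Tr}\sigma\Gamma(u,u)\ge G(u,u)\ge\kappa r_0\operatorname{Tr}\pi\Gamma'(Yu,Yu).
$$
By minimality of $V'$ and compactness, $Y$, $G$, and $\ell$ are uniformly bounded.

The map $\mathcal C'$ has constant rank, so its pseudoinverse is uniformly bounded. A state $\tau$ is therefore within $O(\|\mathcal C'(\tau-\tau_0)\|)$ of a Hermitian matrix with environment state $\mathcal C'(\tau_0)$. We conclude that, for all states $\tau_0$ and $\tau$, some state $\sigma(\tau_0,\tau)$ satisfies Eqs. (2) and (3), with the data of $\tau_0$, up to an error
$$
O(\|\mathcal C'(\tau-\tau_0)\|).\tag{18}
$$
If this distance is small, use the nearby Hermitian matrix. Otherwise the bound follows from boundedness.

*Step 2: localization.* Fix $\delta,\varepsilon>0$. In the first round, apply (A) and Lemma 1 to $\lceil\delta n\rceil$ calls. Choose $\theta_0\in\Theta$ with a dilation whose distance from the estimate is within $1/n$ of the infimum. Write $V=V_{\theta_0}$ and $V'=V'_{\theta_0}$. All estimates may be rounded to finite sets.

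In the second round, apply (A) to $n+\lceil\delta n\rceil$ calls. The first $n$ calls receive the probe described in Step 3, and the others are used for Lemma 1. Choose a unitary $\hat U$ on $E$ that brings $\hat UV$ closest to the new estimate, and apply $\hat U^\dagger$ to the first $n$ environments.

Let $\mathcal B$ be the set of dilations of source channels, with parameter in $\Theta$, that lie within distance $L/n$ of $V$. By the triangle inequality, for a suitable $L=L(\delta,\varepsilon)$ the following holds with probability at least $1-2\varepsilon$. Up to a global phase, the first $n$ calls act as $V_x^{\otimes n}$, where $V_x\in\mathcal B$ dilates the true channel. The converter does not know $V_x$, and its distribution is independent of the input.

The existence of $Y$ gives the hypothesis of Lemma 2. By Eqs. (15) and (17), any $V_x,V_y\in\mathcal B$ satisfy
$$
V_x^\dagger V_y=I+n^{-1}Q_{xy}+O(n^{-3/2}),\tag{19}
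$$
$$
Q_{xy}=\mathrm iH(v_y-v_x)+\Gamma(u_x,u_y)-\tfrac12\Gamma(u_x,u_x)-\tfrac12\Gamma(u_y,u_y).\tag{20}
$$
The same formulas hold for the target dilations in Lemma 2.

The coordinates $(u_x,v_x)$ are bounded. By Eqs. (16) and (19), there is a finite set $\mathcal B_0\subset\mathcal B$, of size bounded independently of $n$ and $\theta_0$, with the following property for large $n$. Every $V_x\in\mathcal B$ has a partner $V_y\in\mathcal B_0$ such that $\|V_x^{\otimes n}-V_y^{\otimes n}\|\le\varepsilon$ and the corresponding $N$-fold targets are $\varepsilon$-close in diamond norm.

*Step 3: the actual and ideal isometries.* Fix a large integer $k$, independent of $n$. Consider two measurements, each on $k$ inputs of the target.

The first applies $V'$ and performs tomography on the environments. Its outcome $\mu$ selects a state $\tau_\mu$ whose environment state best fits the data. Call the induced POVM on the inputs $\{M_\mu\}$. The second is ordinary tomography, with POVM $\{\tilde M_\nu\}$ and estimate $\tilde\tau_\nu$. On independent copies of any state $\tau$,
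$$
\mathbb E\|\mathcal C'(\tau-\tau_\mu)\|+\mathbb E\|\tau-\tilde\tau_\nu\|=O(k^{-1/2}).\tag{21}
$$

Let $(Y_\mu,\ell_\mu,G_\mu)$ be the data of $\tau_\mu$, and let $|\sigma_{\mu\nu}\rangle$ purify $\sigma_{\mu\nu}=\sigma(\tau_\mu,\tilde\tau_\nu)$. The converter performs both measurements coherently and prepares its probe according to the outcomes. After the calls, it has applied the isometry
$$
\Xi_x=\sum_{\mu,\nu}\big[\operatorname{sym}(M_\mu\otimes\tilde M_\nu)\big]^{1/2}\otimes|\mu\nu\rangle\otimes\big(V_x|\sigma_{\mu\nu}\rangle\big)^{\otimes n}.
$$

We compare it with an ideal isometry $\Omega_x$, defined for $V_x\in\mathcal B_0$. Let $V'_{x\mu}$ be the target dilation given by Lemma 2 with $u'=Y_\mu u_x$. Write $Q'_{xy\mu}$ for the corresponding operator (20). Let $q_{xy\mu}$ be the scalar obtained from Eq. (20) by replacing $H$ with $\ell_\mu$ and $\Gamma$ with $G_\mu$. Since $G_\mu\ge0$, the coherent states
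$$
|\gamma_{x\mu}\rangle=e^{\mathrm i\ell_\mu(v_x)}\,|G_\mu^{1/2}u_x\rangle
$$
have overlaps $\langle\gamma_{x\mu}|\gamma_{y\mu}\rangle=e^{q_{xy\mu}}$. They span a finite-dimensional space.

Let $\Omega_x$ be the dilation of the following procedure:

1. Permute the inputs uniformly at random.
2. Apply $V'$ to the first $k$ inputs and measure their environments, obtaining $\mu$.
3. Apply $V'_{x\mu}$ to each remaining input, and prepare $|\gamma_{x\mu}\rangle$ in the environment.
4. Undo the permutation on the outputs.

For every $\mu$, the isometry $V'_{x\mu}$ dilates the same channel $\mathcal N'_\theta$. Hence $\Omega_x$ dilates a channel within $O(k/\sqrt n)$ of $(\mathcal N'_\theta)^{\otimes N}$.

*Step 4: the decoder.* Equation (19) gives
$$
\Xi_x^\dagger\Xi_y=\operatorname{sym}\sum_{\mu,\nu}e^{\operatorname{Tr}\sigma_{\mu\nu}Q_{xy}}\,M_\mu\otimes\tilde M_\nu+o(1),
$$
$$
\Omega_x^\dagger\Omega_y=\operatorname{sym}\sum_\mu e^{q_{xy\mu}}\,M_\mu\otimes\big(I+n^{-1}Q'_{xy\mu}\big)^{\otimes(N-k)}+o(1).
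$$
Under $\operatorname{sym}$, the tensor power expands into terms $(Q'_{xy\mu})^{\otimes j}$. Their coefficients are at most $r^j/j!$ and converge to that value. We may therefore truncate the series uniformly in $n$ and apply Eq. (14). This yields
$$
\|\Xi_x^\dagger\Xi_y-\Omega_x^\dagger\Omega_y\|\le2\sup_\tau\ \mathbb E\left|e^{\operatorname{Tr}\sigma_{\mu\nu}Q_{xy}}-e^{r\operatorname{Tr}\tau Q'_{xy\mu}+q_{xy\mu}}\right|+o(1),
$$
where $\mu$ and $\nu$ are drawn from copies of $\tau$.

If Eqs. (2) and (3) held exactly, the two exponents would be equal. By Eqs. (18) and (21), the right-hand side is $O(k^{-1/2})+o(1)$.

Form the row operators $\Xi=(\Xi_x)$ and $\Omega=(\Omega_x)$, indexed by $\mathcal B_0$. Take $k$, and then $n$, so large that $\|\Xi^\dagger\Xi-\Omega^\dagger\Omega\|\le\varepsilon^2$. After enlarging the environment of $\Omega$, polar decomposition supplies an isometry $J$ with
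$$
\|J\Xi-\Omega\|=\big\||\Xi|-|\Omega|\big\|\le\|\Xi^\dagger\Xi-\Omega^\dagger\Omega\|^{1/2}\le\varepsilon .
$$
This isometry depends on $\theta_0$ but not on $x$. The converter applies $J$ and discards everything except $B'^N$.

By Step 2, the total error is $O(\varepsilon)$ uniformly on $\Theta$, with a constant that depends only on $r$. The converter uses $n+2\lceil\delta n\rceil$ calls and produces $\lfloor rn\rfloor$ copies. Since $\varepsilon$ and $\delta$ are arbitrary, every rate below $\inf_\Theta R_\theta$ is achievable. ∎

## Supplemental Material

***Proof of Lemma 1.***— Use half of the calls, with maximally mixed inputs, for tomography of $VV^\dagger$. With probability at least $1-\varepsilon/3$, this gives an isometry $V_0$ with
$$
\|V_0V_0^\dagger-VV^\dagger\|^2\le L_1/k,
$$
for a constant $L_1\ge1$. Write the polar decomposition $V_0^\dagger V=UP$. Since $I-P^2=V^\dagger(I-V_0V_0^\dagger)V$, we have
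$$
\operatorname{dist}(V_0U,V)=\|I-P\|\le L_1/k .
$$

Put $k_1=\lfloor\varepsilon^2k/(18L_1)\rfloor$. By Eq. (16), $k_1$ further calls of $V$ are within $\varepsilon/3$ of $k_1$ calls of $V_0U$. Feed them the probe of (B), invert $V_0$ on the outputs, and estimate $U$. The probe does not depend on $V_0$, so all calls are parallel.

By (B) and Markov's inequality, $\|\hat U-e^{\mathrm i\varphi}U\|=O(1/k)$ for some $\varphi$, with total failure probability at most $\varepsilon$. Take $\hat V=V_0\hat U$. Then $\hat V^\dagger V=\hat U^\dagger UP$, which proves the lemma. ∎

***Proof of Lemma 2.***— By regularity and minimality, $(\theta,U)\mapsto UV_\theta$ is an injective immersion. It is therefore bi-Lipschitz on compact sets. Since $\|V_x-V\|^2\le2L/n$, we obtain $|\theta-\theta_0|=O(n^{-1/2})$ and
$$
V_x=V+W(w)/\sqrt n+O(1/n)
$$
for a bounded $w\in\mathsf T$. The bound on $\operatorname{dist}(V,V_x)$ gives $H(w)=O(n^{-1/2})$. As $H$ has constant rank, $w=u_x+O(n^{-1/2})$ for some $u_x\in\mathsf D$.

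Constant rank also makes the spaces $\mathsf D$ a smooth distribution on the manifold of dilations. Extend $u_x$ to a vector field in this distribution and integrate it. This gives a curve $V(t)$, lying over a curve $\theta(t)$, with uniformly bounded derivatives and
$$
V(0)=V,\qquad\dot V(0)=W(u_x),\qquad V(t)^\dagger\dot V(t)=0 .
$$
Differentiating the last identity at $t=0$ gives $V^\dagger\ddot V(0)=-\Gamma(u_x,u_x)$. Hence
$$
V^\dagger V(t)=I-\tfrac12t^2\,\Gamma(u_x,u_x)+O(t^3).\tag{S1}
$$

At $t=n^{-1/2}$ we have $\|V_x-V(t)\|=O(1/n)$. In the chart $(c,h)\mapsto e^{\mathrm ih}V_{\theta_0+c}$, let $v_x/n$ be the coordinate difference between these two points. Then $v_x$ is bounded, and
$$
V_x=V(t)+W(v_x)/n+O(n^{-3/2}),\qquad\theta=\theta(t)+c(v_x)/n .
$$
Together with Eq. (S1), this proves Eq. (17).

For the target, consider the Hermitian matrices $h$ that minimize the Hilbert–Schmidt norm of $H'(\dot\theta(t),h)$ at the point $\theta(t)$. Let $h(t)$ be the minimizer nearest to the $h$-component of $u'$. The Kraus span has constant dimension, so $h(t)$ is smooth with uniformly bounded derivatives.

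Solve $\dot U=\mathrm iUh(t)$ with $U(0)=I$, and put $V'(t)=U(t)V'_{\theta(t)}$. Then $\dot V'(0)=W'(u')$. Moreover, $V'(t)^\dagger\dot V'(t)=0$ as long as $\theta(t)\in\Theta$, because $\dot\theta(t)\in c(\mathsf D)\subset c(\mathsf D')$ there. This holds near $t=0$, which suffices for the Taylor expansion (S1).

Finally, at $t=n^{-1/2}$, the dilation
$$
U(t)V'_\theta=V'(t)+W'(c(v_x),0)/n+O(n^{-3/2})
$$
has the required form. ∎

***Proof of Theorem 2.***— Write $\Gamma_\sigma(u)=\operatorname{Tr}\sigma\Gamma(u,u)$. Equation (3) implies
$$
\Gamma_\sigma(u)\ge r\,\Gamma'_\tau(Yu)\qquad(u\in\mathsf D_{\mathbb C}).\tag{S2}
$$
Since $Y\bar u=\overline{Yu}$, Eq. (1) gives $\mathcal F^\beta_\sigma\ge r\mathcal F'^{\,\beta}_\tau$. This proves the general upper bound.

Suppose now that the target is monitored. Then $c(\mathsf D')=\mathbb R^m$, and the right-hand sides of Eqs. (2) and (3) are constant on each fiber. We may take $\sigma$ constant as well, and define $\ell$ and $G$ by those equations. It remains to show that the QFI inequalities for a pair $(\sigma,\tau)$ imply Eq. (S2) for some real $Y$. This is a form of the feasibility theorem of Ref. [4], and it is related to the interpolation theorem for Hilbert couples [23]. We give a direct proof.

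Allow complex-linear maps $Y:\mathsf D_{\mathbb C}\to\mathsf D'_{\mathbb C}$ with $c(Yu)=c(u)$. Let $q_+(Y)$ and $q_-(Y)$ be the Hermitian matrices of the forms
$$
u\mapsto r\Gamma'_\tau(Yu)-\Gamma_\sigma(u),\qquad u\mapsto r\Gamma'_\tau(\overline{Yu})-\Gamma_\sigma(\bar u).
$$
Both are convex in $Y$. Their largest eigenvalue is coercive in $Y$, because $\tau$ is faithful and $V'$ is minimal. By the minimax theorem, some $Y$ makes both matrices negative semidefinite provided that
$$
f(P_+,P_-)=\inf_Y\operatorname{Tr}\big[P_+q_+(Y)+P_-q_-(Y)\big]\le0
$$
for all $P_\pm\ge0$. Since $f$ is finite and concave, it suffices to treat $P_\pm>0$.

Simultaneous diagonalization by congruence gives a basis $u_k$ and numbers $\beta_k\in(-1,1)$ with
$$
P_\pm=\sum_k\frac{2}{1\mp\beta_k}\,u_ku_k^\dagger .
$$
Define $Yu_k$ to be a minimizer in Eq. (1) for the target at $(\beta_k,c(u_k))$. Then
$$
f(P_+,P_-)\le\sum_k\Big[r\mathcal F'^{\,\beta_k}_\tau(c(u_k))-\mathcal F^{\beta_k}_\sigma(c(u_k))\Big]\le0 .
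$$
So a complex solution $Y$ exists. The map $u\mapsto\overline{Y\bar u}$ is also a solution. By convexity, their average is a real solution of Eq. (S2). ∎

***Reduction of Eq. (1) to states.***— Regard $V$ as a matrix $\psi$ of full column rank, with $\rho=\psi\psi^\dagger$. Put $D=\sum_jc_j\partial_j\rho$. As $u=(c,h)$ ranges over complex $h$, the pairs $(X_1,X_2)=(W(u),W(\bar u)^\dagger)$ are exactly the solutions of
$$
X_1\psi^\dagger+\psi X_2=D .
$$
The constraint $H(u)=0$ costs nothing, because a scalar shift of $h$ removes the component along $\psi$ from both $W(u)$ and $W(\bar u)$.

The least-squares formula now evaluates Eq. (1) as $\operatorname{Tr}[D^\dagger(\mathbb J^\beta)^{-1}(D)]$, where
$$
\mathbb J^\beta(X)=\tfrac{1-\beta}2X\rho+\tfrac{1+\beta}2\rho X
$$
and the inverse is taken on the support. This is the $\beta$-LD QFI form of Ref. [1].

***Derivation of Eq. (5).***— For dephasing, label the computational basis by $\pm$ and take
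$$
V_\theta|\pm\rangle=e^{\pm\mathrm i\theta/2}|\pm\rangle|e_\pm\rangle,
$$
where the real vectors $|e_\pm\rangle$ have Bloch vectors $(\pm\sqrt{1-\lambda^2},0,\lambda)$. Expand $h$ in the identity and the Pauli matrices. The condition $H(c,h)=0$ fixes $h_x=-c/(2\sqrt{1-\lambda^2})$ and $h_0=-\lambda h_z$.

The operator $\Gamma(u,u)$ is diagonal, with entries
$$
\big|\lambda h_x\mp\sqrt{1-\lambda^2}\,h_z+\mathrm ih_y\big|^2 .
$$
For $\Gamma(\bar u,\bar u)$, the sign of $\mathrm ih_y$ is reversed. The choice $h_z=0$ and $\mathrm ih_y=-\beta\lambda h_x$ gives the value $4\lambda^2|h_x|^2$ in Eq. (1) for every $\sigma$. This choice is optimal when $\sigma=I/2$. The Kraus span consists of all diagonal matrices, so the channel is monitored.

For amplitude damping, the Kraus operators are
$$
|0\rangle\langle0|+\sqrt t\,e^{\mathrm i\theta}|1\rangle\langle1|,\qquad\sqrt{1-t}\,|0\rangle\langle1| .
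$$
The Kraus span is the full matrix algebra, and $H(c,h)=0$ has the unique solution $h=\operatorname{diag}(0,-ct/(1-t))$. Hence
$$
\Gamma(u,u)=\Gamma(\bar u,\bar u)=\frac{t\,|c|^2}{1-t}\,|1\rangle\langle1| ,
$$
which gives the second expression in Eq. (5).
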